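\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\no}[1]{{:}#1{:}}
\DeclareMathOperator{\Tr}{Tr}

\title{Quantized tension and minimal separation of neural D-branes from confining polynomial tachyon profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the neural network representation of the string worldsheet, D-branes have been imposed by an image construction, with the tension left as a free constant. We instead weight the Neumann ensemble on the disk by a normal-ordered boundary loss $\oint V(X)$, that is, by a tachyon profile. Here $V$ is any real polynomial in $d$ coordinates with positive definite leading form. Sending first the width, then the cutoff and then the boundary length to infinity, we prove that the ensemble converges to a finite, nonempty sum of Dirichlet branes. The tension of each is exactly $(2\pi\sqrt{\alpha'})^d$ times that of the parent brane. The branes never coincide, and any two are at least $2\pi\sqrt{\alpha'}$ apart. For this class of profiles the result establishes the worldsheet form of Sen's descent relation without integrability. It also rules out the $U(m)$ Chan--Paton endpoints proposed for multicritical profiles by Harvey, Kutasov and Martinec. A sufficiently deep quartic double well is shown to give at least two branes.
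\end{abstract}

\section{Introduction}

A D-brane enters string perturbation theory as a boundary condition on the embedding field, together with a normalization of the disk, its tension \cite{Pol}. In neural network field theory \cite{HMS,DHMSS} the path integral is replaced by an integral over the parameters of a wide network. Frank and Halverson obtained tree-level string amplitudes in this way \cite{FH}, and Ageev and Ageeva added excited states and D$p$-branes \cite{AA}. In the latter work the Dirichlet condition is imposed by images, and the tension $T_p^{\rm NN}$ is supplied separately for each $p$. This leaves open whether the ensemble can generate its own branes and determine their tensions.

String theory suggests a mechanism. A loss $\oint V(X)$ on the boundary values of the network is an open string tachyon profile. According to Sen \cite{Sen}, lower-dimensional branes are lumps of the tachyon, with
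\begin{equation}\label{eq:descent}
T_{p-d}=(2\pi\sqrt{\alpha'})^{d}\,T_p .
\end{equation}
Harvey, Kutasov and Martinec \cite{HKM} formulated this as a statement about boundary renormalization group flow. They argued that a general profile flows to a collection of lower branes. They also proposed that these branes coalesce when minima of $V$ merge, so that a multicritical profile $X^{2m}$ produces $U(m)$ Chan--Paton factors.

Exact information has come from solvable profiles. Quadratic profiles are Gaussian \cite{Wit,GS,KMM}, and the cosine has been treated by the Bethe ansatz \cite{FSW}. For other profiles the $g$-theorem \cite{AL,FK} shows that the boundary entropy decreases, but it does not identify the endpoint. Interacting neural ensembles have recently been constructed rigorously in finite volume \cite{Frank}, whereas the present question concerns the infrared limit.

We determine the form of this limit for every real polynomial profile with positive definite leading form, in any number of variables and at any coupling.

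First, the endpoint is always a finite, nonempty set of Dirichlet branes, each with the tension \eqref{eq:descent}. Disk correlators of closed-string insertions converge to Dirichlet correlators summed over these branes.

Second, each brane has multiplicity one, and any two are at least $2\pi\sqrt{\alpha'}$ apart. This is the distance below which a stretched string is tachyonic. Thus no tuning of a profile in this class makes the branes coalesce, and the multicritical proposal of \cite{HKM} fails for it.

The closest earlier result to the second statement is the Thouless effect in inverse-square chains \cite{Th,SS}. It was proved for Ising and Potts ferromagnets in \cite{ACCN}, and saturation of the bound at the Ising critical point was recently obtained in \cite{Bh}. For two branes at $\pm Y$ our bound has the form of the Ising inequality. A general profile, however, has no spin symmetry and no ferromagnetic correlation inequalities, and we use neither.

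The proof has three parts. We extend the gradient formula of Friedan and Konechny \cite{FK} to include a source for the zero mode, which makes the distribution of the zero mode converge. We then turn the annulus argument of Cardy and Polchinski \cite{Cardy,Pol} into an exact identity along the flow, which makes the limiting weights integers. Finally we use radial quantization. Coincident branes would give an orientation-odd observable with negative variance, and nearby branes would give disjoint events of total probability greater than one.

Section~\ref{sec:ens} defines the ensemble and states the results. Section~\ref{sec:open} derives the annulus and M\"obius identities, and Section~\ref{sec:mono} the monotonicity formula. Section~\ref{sec:int} proves integrality, and Section~\ref{sec:sep} excludes coincident and nearby branes. Section~\ref{sec:two} treats the double well.

\section{Neural ensemble with a boundary loss}\label{sec:ens}

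We set $\alpha'=1$ and keep only the $d$ coordinates on which the profile depends. The worldsheet is the unit disk. A Neumann field is the harmonic extension of its boundary values plus an independent Dirichlet field, so it suffices to represent the boundary values. We use a periodic version of the boundary network of \cite{FH,AA},
\begin{equation}\label{eq:net}
X_{N,\Lambda}(\theta)=x_0+\sqrt{\frac{4\Lambda}{N}}\sum_{i=1}^N\frac{a_i}{\sqrt{W_i}}\cos(W_i\theta+c_i).
\end{equation}
The parameters are independent, with $a_i\sim\mathcal N(0,\mathbf 1_d)$, $W_i$ uniform on $\{1,\dots,\Lambda\}$ and $c_i$ uniform on $[-\pi,\pi]$. The zero mode $x_0$ carries Lebesgue measure.

As in \cite{AA}, we normal order at fixed features. Thus $\no{P(X)}=(\e^{-v\nabla^2/2}P)(X)$, where $v(\theta)\le4\Lambda$ is the variance of one component of $X(\theta)$ over the $a_i$. For a measurable family of polynomials $P_\theta$ the loss is
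\[
I[P]=\int_0^{2\pi}\no{P_\theta(X(\theta))}\,\dd\theta ,
\]
and the parameter measure is multiplied by $\e^{-I[P]}$. We call a real polynomial \emph{confining} if it has degree $2m\ge2$ and its homogeneous part of degree $2m$ is positive away from the origin. Throughout, $P_\theta$ ranges over a compact set of confining polynomials of one degree.

As $N\to\infty$, the field \eqref{eq:net} converges in law to the truncation at $n\le\Lambda$ of
\begin{equation}\label{eq:field}
X(\theta)=x_0+\sum_{n\ge1}\big(x_n\e^{\ii n\theta}+\bar x_n\e^{-\ii n\theta}\big),
\end{equation}
where the components of the $x_n$ are independent complex Gaussians of variance $1/n$. The function $v$ converges uniformly in probability to $2\sum_{n\le\Lambda}1/n$. The loss is continuous in these finite-dimensional data and is at least $c|x_0|^{2m}-C_\Lambda$. Hence the weighted ensembles converge too. Write $I_\Lambda[P]$ for the resulting loss.

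We denote by $\mm$ the infinite measure describing \eqref{eq:field}, and by $\E$ the average over the nonzero modes. Its action is $S(X)=S(X,X)$, where
\[
S(g,X)=\sum_{n\ge1}n\,\mathrm{Re}(\bar g_n\cdot x_n).
\]

\begin{lemma}\label{lem:nelson}
As $\Lambda\to\infty$, $I_\Lambda[P]$ has a limit $I[P]$, and $\e^{-I_\Lambda[P]}\to\e^{-I[P]}$ in each norm $\int\dd^dx_0\,(\E|\cdot|^p)^{1/p}$, $1\le p<\infty$. In these norms $\e^{-I[P]}$ is a smooth function of $P$, with the supremum norm on the coefficients.
\end{lemma}

\begin{proof}
This is Nelson's argument \cite[Ch.~V]{Simon}. For $\Lambda'\ge\Lambda\ge2$, Jensen's inequality and Wick's theorem give
\[
I_\Lambda\ge c|x_0|^{2m}-C(\log\Lambda)^m,\qquad
(\E|I_{\Lambda'}-I_\Lambda|^2)^{1/2}\le C(1+|x_0|)^{2m}\Lambda^{-1/4}.
\]
Choose $\log\Lambda$ to be a small multiple of $u^{1/m}$. By hypercontractivity, for large $u$ and every $\Lambda'$, the event $I_{\Lambda'}<c|x_0|^{2m}-u$ has probability at most $C\exp\big(-c'(1+|x_0|)^{-2}\e^{c'u^{1/m}}\big)$. Integrating over $u\ge c|x_0|^{2m}/2$ gives
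\[
\E\,\e^{-pI_{\Lambda'}}\le C_p\,\e^{-pc|x_0|^{2m}/2}.
\]
This proves convergence. The same bound holds for nearby complex $P$, so the dependence on $P$ is analytic.
\end{proof}

The same limit is obtained by mollifying $X$ and subtracting the self-contraction computed from $-2\log|\theta-\theta'|$. This prescription applies in any boundary coordinate, and to any Gaussian field whose covariance differs from that logarithm by a continuous function. Under a $C^{1,1}$ change of coordinate $\psi$, the subtracted variance changes by $-2\log\psi'$. For a profile $V$ and a boundary length element $\e^{\sigma(\theta)}\dd\theta$, the coordinate-independent loss is therefore
\begin{equation}\label{eq:loss}
I_\sigma=I[V_{\sigma(\theta)}],\qquad V_\sigma=\e^{\sigma}\e^{\sigma\nabla^2}V .
\end{equation}
We define
\begin{equation}\label{eq:mu}
\dd\mu_\sigma=(2\pi)^{-d}\,\e^{-I_\sigma}\,\dd\mm .
\end{equation}
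For the uniform length element $\e^\sigma=L/2\pi$ we write $\mu_L$ for this measure, $Z(L)$ for its mass and $\avg{\cdot}_L$ for the normalized average. Weak convergence refers to finite measures on the Sobolev space $H^{-1}(S^1;\R^d)$. We write $\delta_Y$ for the unit mass at the constant field $X\equiv Y$, and we put
\[
\Delta_{YY'}=\frac{|Y-Y'|^2}{4\pi^2},\qquad \chi(T)=\prod_{j\ge1}(1-\e^{-jT})^{-d}.
\]

\begin{theorem}\label{thm:main}
Let $V$ be a confining polynomial on $\R^d$. There are $f\in\R$ and a finite nonempty set $\cY\subset\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] As $L\to\infty$, $\ \e^{fL}\mu_L\to\sum_{Y\in\cY}\delta_Y$ weakly, and $\e^{fL}Z(L)$ decreases to $|\cY|$.
\item[(b)] Distinct points of $\cY$ satisfy $|Y-Y'|\ge2\pi$.
\item[(c)] Let $H_R$ be the open string Hamiltonian with profile $V$ at both ends and boundary length $R$ per unit time (Section~\ref{sec:open}). For each $T>0$,
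\[
\lim_{R\to\infty}\Tr\e^{-T(H_R-2fR)}=\chi(T)\sum_{Y,Y'\in\cY}\e^{-T\Delta_{YY'}} .
\]
\end{enumerate}
\end{theorem}

The constant $f$ is removed by the shift $V\to V-f$. The unweighted measure $\mm$ has mass one per unit target volume, and it describes the parent brane of tension $T_p^{\rm NN}$. By (a) and \eqref{eq:mu}, each daughter brane has mass $(2\pi)^d$. With $\alpha'$ restored, this is \eqref{eq:descent} for the neural tensions.

\begin{theorem}\label{thm:two}
For $d=1$ and $V=x^4-ux^2$ with $u$ sufficiently large, $|\cY|\ge2$.
\end{theorem}

\section{The open-string channel}\label{sec:open}

\subsection{Reflection positivity}

On the strip $\R\times[0,\pi]$ the Neumann field is
\[
X(t,\zeta)=q(t)+\sum_{j\ge1}\sqrt{2/j}\;\xi_j(t)\cos j\zeta .
\]
Here $q$ is Brownian motion with generator $\nabla^2$. The components of the $\xi_j$ are independent Ornstein--Uhlenbeck processes with covariance $\e^{-j|t|}$. The process $\phi_t=(q,\xi_1,\xi_2,\dots)$ is Markov. It is reversible for the product of Lebesgue measure and standard Gaussian measures, and we let $\mathcal H$ be the real $L^2$ space of that product. We write $X_+$ and $X_-$ for the values at $\zeta=0$ and $\zeta=\pi$. Orientation reversal $\Pi$ acts by $\xi_j\to(-1)^j\xi_j$.

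The Neumann field modulo constants is conformally invariant \cite{BP}, and Lebesgue measure on the constant is invariant under shifts. Hence any conformal map of the strip to the disk sends the stationary process to the Neumann field with boundary law $\mm$. In particular $\mm$ is M\"obius invariant.

The Markov property at $t=0$ gives reflection positivity: $\int F\,\vartheta F\,\dd\mm\ge0$ when $\vartheta$ is reflection in a diameter and $F$ depends on the field in one half-disk. The measure $\mu_L$ inherits this property, also for bulk observables.

We use the chessboard estimate \cite{FILS} in the following form. Cut the circle into an even number $M$ of equal arcs and put a nonnegative function of the field on each. The integral of their product is at most the geometric mean of $M$ integrals, in each of which one function is repeated on all arcs by reflection. For continuous $\sigma$, define
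\[
\bar Z[\sigma]=\exp\int_0^{2\pi}\log Z\big(2\pi\e^{\sigma(\theta)}\big)\frac{\dd\theta}{2\pi}.
\]

\begin{lemma}[Gaussian domination]\label{lem:dom}
Let $S(g)<\infty$, and let $\mathsf B$ be a positive trace class operator for the inner product $S$, with $\|\mathsf B\|<1$. Then
\[
\int\e^{2S(g,X)}\dd\mu_\sigma\le\bar Z[\sigma]\,\e^{S(g)},\qquad
\int\e^{S(X,\mathsf BX)}\dd\mu_\sigma\le\bar Z[\sigma]\det(1-\mathsf B)^{-1/2}.
\]
In particular $\mu_\sigma$ has mass at most $\bar Z[\sigma]$, and $\avg{|x_n|^2}_L\le d/n$ for $n\ge1$.
\end{lemma}

\begin{proof}
Let $g$ be a trigonometric polynomial. Apply the chessboard estimate to step approximations of $P_\theta=V_{\sigma(\theta)}(\cdot+g(\theta))$, and pass to the limit by Lemma~\ref{lem:nelson}. Constant shifts preserve $\mm$, so
\[
(2\pi)^{-d}\int\e^{-I_\sigma(X+g)}\dd\mm\le\bar Z[\sigma].
\]
The Cameron--Martin formula turns this into the first bound, and Fatou's lemma extends it to all $g$. Averaging over a Gaussian $g$ gives the second bound. For uniform $\sigma$, expansion to second order in $g$ gives the last claim.
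\end{proof}

\subsection{Annulus and M\"obius amplitudes}

Choose profiles $V_\pm$ and length elements $\e^{\sigma_\pm(t)}\dd t$ on the two sides of the strip, with $\sigma_\pm$ bounded on $[0,T]$. Let $0\le F\le1$ be a function of $X_\pm$ on this interval. Define an operator $U$ on $\mathcal H$ by
\begin{equation}\label{eq:U}
(u,Uv)=\int u(\phi_T)\,F\,\e^{-I_{\sigma_+}(X_+)-I_{\sigma_-}(X_-)}\,v(\phi_0),
\end{equation}
where the integral is over the stationary process. These operators have nonnegative kernels. Products correspond to concatenation of intervals, and adjoints to time reversal.

Closing the interval gives an annulus. We rescale its two boundaries to the unit circle and write $\mu^\pm$ for the corresponding measures \eqref{eq:mu}. Closing it with $\Pi$ gives a M\"obius strip. Its single boundary consists of the two sides in succession, and we write $\tilde\mu$ for the corresponding measure. With $\lambda_n=\pi^2n/T$, put
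\begin{align*}
K_T(X,X')&=\exp\Big(-\frac{T|x_0-x_0'|^2}{4\pi^2}
-\sum_{n\ge1}\frac n2(\tanh\lambda_n-1)|x_n+x_n'|^2\\
&\hspace{4.6cm}-\sum_{n\ge1}\frac n2(\coth\lambda_n-1)|x_n-x_n'|^2\Big),\\
\tilde K_T(X)&=\exp\Big(-\sum_{n\ \rm even}n\big(\tanh\tfrac{\lambda_n}2-1\big)|x_n|^2
-\sum_{n\ \rm odd}n\big(\coth\tfrac{\lambda_n}2-1\big)|x_n|^2\Big).
\end{align*}

\begin{lemma}\label{lem:trace}
Each operator \eqref{eq:U} is Hilbert--Schmidt. If $U$ is a product of at least two of them, of total duration $T$, then
\begin{equation}\label{eq:ann}
\Tr U=\chi(T)\iint F\,K_T\,\dd\mu^+\dd\mu^- .
\end{equation}
If moreover $V_+=V_-$ and $F=1$, then
\begin{equation}\label{eq:mob}
\Tr\Pi U=\tilde\chi(T)\int\tilde K_T\,\dd\tilde\mu,\qquad
\tilde\chi(T)=\prod_{j\ge1}\big(1+(-1)^j\e^{-jT}\big)^{-d}.
\end{equation}
\end{lemma}

\begin{proof}
A cyclic integral of kernels is an integral over closed paths of $\phi$. It suffices to find the law of the boundary values under the free closed-path measure, one coordinate at a time.

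The Brownian loop has mass $(4\pi T)^{-1/2}$ per unit volume. A periodic or antiperiodic Ornstein--Uhlenbeck loop has mass $(1\mp\e^{-jT})^{-1}$. The Fourier coefficient of frequency $k$ has variance $2/(Tk^2)$ for $q$ and $4/(T(k^2+j^2))$ for $\sqrt{2/j}\,\xi_j$. Summing over even and odd $j$, we find that the independent fields $(X_++X_-)/2$ and $(X_+-X_-)/2$ have Fourier variances
\begin{equation}\label{eq:var}
\frac{\pi}{Tk}\coth\frac{\pi k}2\qquad\text{and}\qquad\frac{\pi}{Tk}\tanh\frac{\pi k}2 .
\end{equation}

On the annulus $k=2\pi n/T$. The density of the nonzero modes relative to $\mm\otimes\mm$ is the one in $K_T$, and its normalizing factors cancel because $\coth\cdot\tanh=1$. The mean of $x_0$ and $x_0'$ is flat, and their difference has variance $2\pi^2/T$. The remaining constant is $(4\pi T)^{-1/2}(4\pi^3/T)^{-1/2}=(2\pi)^{-2}$. This gives \eqref{eq:ann}.

On the M\"obius strip $k=\pi n/T$. Even $n$ take the first variance in \eqref{eq:var} and odd $n$ the second, which gives $\tilde K_T$. Put $y=-\e^{-T}$. By Gauss's identity $\prod_{n\ge1}\frac{1-z^n}{1+z^n}=\sum_{l\in\mathbb Z}(-z)^{l^2}$ and Poisson summation, the normalizing factor is
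\[
\prod_{n\ \rm even}\tanh\tfrac{\lambda_n}2\prod_{n\ \rm odd}\coth\tfrac{\lambda_n}2
=\sum_{l\in\mathbb Z}\e^{-\pi^2l^2/T}
=\sqrt{\frac T\pi}\prod_{j\ge1}\frac{1-y^j}{1+y^j}.
\]
Multiplying by the loop mass $(4\pi T)^{-1/2}\prod_j(1-y^j)^{-1}$ leaves $(2\pi)^{-1}\prod_j(1+y^j)^{-1}$. This gives \eqref{eq:mob}.

Finally,
\begin{equation}\label{eq:Kbound}
K_T\le\e^{\sum_n n(1-\tanh\lambda_n)(|x_n|^2+|x_n'|^2)},\qquad
\tilde K_T\le\e^{\sum_n n(1-\tanh(\lambda_n/2))|x_n|^2}.
\end{equation}
The right sides have a finite Gaussian moment of some order greater than one. By Lemma~\ref{lem:nelson} all the integrals are finite. Applied to $U^*U$, this shows that each operator is Hilbert--Schmidt, so the cyclic integrals are traces.
\end{proof}

The kernels $K_T$ and $\tilde K_T$ are jointly continuous in $T$ and in the fields in $H^{-1}$. By \eqref{eq:Kbound} and Lemma~\ref{lem:dom}, they are uniformly integrable when $T$ stays in a compact subset of $(0,\infty)$ and $\bar Z$ stays bounded. In that situation we may pass to weak limits in \eqref{eq:ann} and \eqref{eq:mob}.

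For $F=1$ and $\e^{\sigma_\pm}=R$, the operators form a self-adjoint semigroup of positive trace class operators, which we write as $\e^{-TH_R}$. Its nonzero eigenvalues have the form $\e^{-TE_i}$. Take $V_\pm=V$, $T=1$ and $R=L$. Lemma~\ref{lem:dom} gives $\Tr\e^{-H_L}\le CZ(L)^2$. Jensen's inequality and the bound on $\avg{|x_n|^2}$ give $\Tr\Pi\e^{-H_L}\ge cZ(2L)$. Since $\Pi\le1$,
\begin{equation}\label{eq:double}
\log Z(2L)\le2\log Z(L)+C .
\end{equation}

\section{Monotonicity in the presence of a source}\label{sec:mono}

For $h\in\R^d$ let
\[
w(L,h)=\log\int\e^{h\cdot x_0}\dd\mu_L,
\]
and let $\avg{\cdot}_{L,h}$ be the corresponding average. At fixed $L$ this is the ensemble with profile $V-h\cdot x/L$, so it is rotation invariant and reflection positive.

\begin{proposition}\label{prop:FK}
For all $L>0$, $h\in\R^d$ and $n\ge1$,
\begin{equation}\label{eq:FK}
L^2\partial_L^2w(L,h)\ge\avg{|h\cdot x_1|^2}_{L,h},\qquad
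\avg{|x_n|^2}_L\le\avg{|x_1|^2}_L .
\end{equation}
\end{proposition}

\begin{proof}
We first dispose of contact terms. Let $D$ be a distribution on the circle that is nonnegative away from $0$ and has Fourier coefficients $O(1+|n|)$. Then
\begin{equation}\label{eq:contact}
D(\varphi)\ge0\quad\text{for every smooth }\varphi\ge0\text{ with }\varphi(0)=0 .
\end{equation}
Indeed, $\varphi$ vanishes to second order. Its product with a smooth cutoff of width $\varepsilon$ at $0$ has Fourier coefficients $O(\varepsilon^3(1+\varepsilon|n|)^{-3})$, and so contributes $O(\varepsilon)$.

Let $\ell=\log(L/2\pi)$ and $p_a=(1-a^2)/|1-a\e^{\ii\theta}|^2$, where $-1<a<1$. There is a M\"obius map of the circle with derivative $p_a$, and its inverse has derivative $p_{-a}$. Invariance of $\mm$ gives
\begin{equation}\label{eq:ward}
\log\int\e^{h\cdot x_0}\dd\mu_{\ell+\log p_a}
=\log\int\exp\Big(\int p_{-a}\,h\cdot X\,\frac{\dd\theta}{2\pi}\Big)\dd\mu_L .
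\end{equation}
Let $\mathsf H$ be the Hessian of $\sigma\mapsto\log\int\e^{h\cdot x_0}\dd\mu_\sigma$ at $\sigma=\ell$. We have
\[
\log p_a=2a\cos\theta+a^2(\cos2\theta-1)+O(a^3).
\]
By rotation invariance, the terms of order $a^2$ in \eqref{eq:ward} give
\[
-\partial_\ell w+\mathsf H(\cos,\cos)+\mathsf H(\sin,\sin)=\avg{|h\cdot x_1|^2}_{L,h}.
\]

Put $\Theta(u)=I[u\,\partial_\ell V_\ell]$, and let $G(\theta-\theta')$ be the covariance kernel of $\Theta$. Then
\[
\mathsf H(u,v)=\iint G(\theta-\theta')u(\theta)v(\theta')\,\dd\theta\,\dd\theta'-\avg{I[uv\,\partial_\ell^2V_\ell]}_{L,h}.
\]
Now $L^2\partial_L^2w=\mathsf H(1,1)-\partial_\ell w$. The terms involving $\partial_\ell^2V_\ell$ cancel because $\cos^2+\sin^2=1$, and we obtain
\[
L^2\partial_L^2w=2\pi\,G(1-\cos\theta)+\avg{|h\cdot x_1|^2}_{L,h}.
\]
The Fourier coefficients of $G$ are bounded, by Lemma~\ref{lem:nelson}. Let $u$ be a narrow even bump. Reflection positivity, applied to the centered variable $\Theta(u(\cdot-b))-\avg{\Theta(u)}_{L,h}$, gives $(G*u*u)(2b)\ge0$ whenever the translated bump lies in $(0,\pi)$. Hence $G\ge0$ away from $0$, and \eqref{eq:contact} gives the first inequality.

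For the second, let $\Gamma(\theta)=\avg{X(\theta)\cdot X(0)}_L$. Since $\partial_\theta X$ is odd under reflection, the same argument gives $\Gamma''\ge0$ away from $0$. Its Fourier coefficients are $O(|n|)$ by Lemma~\ref{lem:dom}. Apply \eqref{eq:contact} with $\varphi=1-\cos\theta-n^{-2}(1-\cos n\theta)\ge0$.
\end{proof}

\begin{proposition}\label{prop:nu}
There is $f\in\R$ such that $\e^{fL}Z(L)$ is nonincreasing and the distribution of $x_0$ under $\e^{fL}\mu_L$ converges weakly to a finite nonzero measure $\nu$. Moreover,
\begin{equation}\label{eq:integrable}
\int_1^\infty\avg{|x_1|^2}_L\frac{\dd L}L<\infty .
\end{equation}
\end{proposition}

\begin{proof}
The function $\log Z$ is convex, so $L^{-1}\log Z(L)$ has a limit $-f\in(-\infty,\infty]$. By \eqref{eq:double}, $2^{-k}(\log Z(2^kL)+C)$ is nonincreasing in $k$. Hence $f$ is finite and $\log Z(L)+fL\ge-C$. This last function is convex with limiting slope zero, so it is nonincreasing.

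For $L\ge1$, Jensen's inequality gives
\[
\log\avg{\e^{h\cdot x_0}}_L\le\frac1L\log\avg{\e^{Lh\cdot x_0}}_L=\frac1L\log\frac{Z_{V-h\cdot x}(L)}{Z_V(L)} .
\]
The right side is bounded, by the first paragraph applied to both profiles. The left side is also bounded below, since $\avg{\e^{h\cdot x_0}}\avg{\e^{-h\cdot x_0}}\ge1$.

Thus $w(L,h)+fL$ is convex and bounded on $[1,\infty)$ for every $h$. It therefore converges, and convergence of the Laplace transforms gives $\nu$. Integration by parts shows that $\int_1^\infty L\,\partial_L^2w\,\dd L<\infty$. Use \eqref{eq:FK} with $h=\pm e_1,\dots,\pm e_d$, together with $\cosh\ge1$ and the bound on $\avg{\e^{h\cdot x_0}}_L$, to obtain \eqref{eq:integrable}.
\end{proof}

In Sections~\ref{sec:int} and \ref{sec:sep} we subtract a constant from each profile so that $f=0$.

\section{Freezing of the boundary and integrality of the tension}\label{sec:int}

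\subsection{A probe brane}

We probe $\nu$ with the profile $|x-y|^2$, where $y\in\R^d$. Its ensemble is Gaussian \cite{Wit}. The components of $x_0-y$ have variance $1/(2L)$, and those of $x_n$ have variance $1/(n+2L)$. Before the subtraction of $f$, its mass is
\begin{equation}\label{eq:probe}
\Big[\frac1{2\pi}\sqrt{\frac\pi L}\;\e^{2\gamma_{\rm E}L}\,\Gamma(1+2L)\Big(\frac{2\pi}L\Big)^{2L}\Big]^d
\sim\big(4\pi\e^{\gamma_{\rm E}-1}\big)^{2dL},
\end{equation}
where $\Gamma$ is now Euler's function. After the subtraction, the probe measure $\mu_L^y$ therefore tends to $\delta_y$.

\begin{proposition}\label{prop:int}
There are a finite nonempty set $\cY$ and positive integers $n_Y$ such that $\mu_L\to\sum_{Y\in\cY}n_Y\delta_Y$.
\end{proposition}

\begin{proof}
Put $V$ on one side of the strip and the probe on the other. By \eqref{eq:ann},
\[
\Phi_R(T):=\sum_i\e^{-TE_i(R)}=\chi(T)\iint K_T\,\dd\mu_{RT}\,\dd\mu^y_{RT}.
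\]
Consider any sequence $R\to\infty$. By \eqref{eq:integrable}, it has a subsequence along which $\avg{|x_1|^2}_{RT}\to0$ for almost every $T$. For those $T$, the second inequality in \eqref{eq:FK} shows that $\mu_{RT}$ converges to $\nu$, regarded as a measure on constant fields. Hence
\begin{equation}\label{eq:Phi}
\Phi_R(T)\to\chi(T)\int\e^{-T|Y-y|^2/4\pi^2}\,\nu(\dd Y).
\end{equation}
The functions $\Phi_R$ are convex, so convergence on a dense set implies convergence at every $T>0$. The sequence was arbitrary, so \eqref{eq:Phi} holds as $R\to\infty$ for all $T>0$.

The measures $\mu_L$, $L\ge1$, are tight by Lemma~\ref{lem:dom} and Proposition~\ref{prop:nu}. Let $\mu$ be a limit point as $L\to\infty$. Its zero mode has distribution $\nu$, and \eqref{eq:Phi} at $T=1$ says that
\[
\int\e^{-|x_0-y|^2/4\pi^2}\Big(1-\e^{-\sum_n n(\coth2\lambda_n-1)|x_n|^2}\Big)\dd\mu=0 .
\]
Thus $\mu$ is supported on constant fields, and $\mu_L\to\nu$.

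The left side of \eqref{eq:Phi} is the Laplace transform of a counting measure. The right side is the Laplace transform of a measure which, below energy $1$, is the image of $\nu$ under $Y\mapsto|Y-y|^2/4\pi^2$. By the continuity theorem for Laplace transforms, the ball of radius $r<2\pi$ about $y$ has integer $\nu$-mass whenever its boundary has mass zero. Letting $r\to0$ shows that every point $y$ of the support is an atom of positive integer mass. Since $\nu$ is finite and nonzero, the claim follows.
\end{proof}

\subsection{Nonuniform boundary metrics}

Radial quantization requires the same limit for length elements that vary along the boundary.

\begin{proposition}\label{prop:metric}
If $\min\sigma\to\infty$, with $\sigma$ Lipschitz and the total variation of $\sigma'$ bounded, then $\mu_\sigma\to\sum_Yn_Y\delta_Y$.
\end{proposition}

\begin{proof}
The mass of $\mu_\sigma$ is at most $\bar Z[\sigma]$, which tends to $\sum n_Y$. It therefore suffices to show that each neighborhood of a point $Y\in\cY$ has mass at least $n_Y-o(1)$.

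Let $L=\int\e^\sigma\dd\theta$, and let $\psi$ be a circle diffeomorphism with $\psi'=2\pi\e^\sigma/L$. Then $\psi'$ is bounded above and below, and $\psi''$ has bounded variation. The map $Ag=g\circ\psi$ is uniformly bounded on $H^{-1}$, and also on the real Hilbert space with inner product $S$. It preserves the symplectic form $\int g\cdot\dd\tilde g$ \cite{NS}. With $\mathsf J$ the Hilbert transform, this says $A^*\mathsf JA=\mathsf J$. Hence
\[
A^*A-1=A^*(A+\mathsf JA\mathsf J).
\]

The operator $A+\mathsf JA\mathsf J$ is twice the part of $A$ that reverses the sign of the frequency. For $n,l\ge1$, two integrations by parts give
\[
\Big|\int_0^{2\pi}\e^{\ii(n\psi+l\theta)}\dd\theta\Big|\le\frac{Cn}{(n+l)^3}.
\]
For a unit vector $e$ of frequency $n$ it follows that
\[
\|(A^*A-1)e\|^2\le C\sum_{l\ge1}\frac ln\,\frac{n^2}{(n+l)^6}\le Cn^{-3}.
\]
Thus $A^*A-1$ is trace class. Also $\det A^*A=1$, because $\mathsf J$ conjugates the positive operator $A^*A$ to its inverse.

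The Gaussian change of variables formula \cite{Shale} and the coordinate independence of \eqref{eq:loss} now give
\[
\int F(X)\,\dd\mu_\sigma=\int F(X\circ\psi)\,\e^{-Q(X)}\dd\mu_L,\qquad Q(X)=S\big(X,(A^*A-1)X\big).
\]
Different frequencies are uncorrelated under $\mu_L$, so
\[
\avg{|Q|}_L\le\avg{S(X,|A^*A-1|X)}_L\le C\sum_{n\ge1}n^{-3/2}\,n\avg{|x_n|^2}_L .
\]
Each $n\avg{|x_n|^2}_L$ is at most $d$. It tends to zero by Proposition~\ref{prop:int} and the uniform integrability from Lemma~\ref{lem:dom}. Thus $Q\to0$ in probability. Since $A$ fixes constants and is uniformly bounded on $H^{-1}$, the required lower bound follows.
\end{proof}

\section{Exclusion of coincident and nearby branes}\label{sec:sep}

\subsection{Radial quantization at two boundary points}

Mark points $\theta_1<\theta_2$ on a boundary of length $L$, with $\beta=(\theta_2-\theta_1)/2\in[\pi/3,2\pi/3]$. Map the strip conformally onto the disk. Send $t=\mp\infty$ to the marked points, $t=0$ to their axis of symmetry, and the side $+$ to the arc $(\theta_1,\theta_2)$. On the two sides,
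\begin{equation}\label{eq:map}
\Big|\frac{\dd\theta}{\dd t}\Big|=\frac{\sin\beta}{\cosh t\pm\cos\beta}.
\end{equation}
In the time $s=t+s_*$, where $s_*=\log(L\sin\beta/\pi)$, the length elements are
\begin{equation}\label{eq:profile}
\e^{\sigma_\pm(s)}=\frac{\e^s}{1\pm2\e^{s-s_*}\cos\beta+\e^{2(s-s_*)}} .
\end{equation}
For $s\le s_*$ we have $\sigma_\pm=s+O(1)$, and the first two derivatives are uniformly bounded.

Fix a large $s_0$. Cut $[s_0,s_*]$ into $M\le\log L$ blocks, all of length one except the last, whose length is in $[1,2)$. Let $U_k$ be the operator \eqref{eq:U} of the $k$th block, with $V_\pm=V$ and $F=1$. Let $\Omega>0$ be the conditional expectation, given $\phi_{s_0}$, of the weight of the region $s\le s_0$. The Markov property gives
\[
(2\pi)^dZ(L)=\|U_M\cdots U_1\Omega\|^2 .
\]
We consider two modifications $B_k$ of the operators $U_k$. Each has an exponent $\Delta$ and a multiplicity $r$.

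\medskip\noindent
{\bf Odd sector.} Take $\beta=\pi/2$. Then $\Pi$ commutes with $U_k$ and fixes $\Omega$. Let $B_k$ be the restriction of $U_k$ to $\Pi=-1$, and put
\[
\Delta=0,\qquad r=\tfrac12\sum_Yn_Y(n_Y-1).
\]

\noindent
{\bf Stretched sector.} Fix distinct $Y,Y'\in\cY$. For a block $J$ define
\[
\|X\|_J=\sup\Big\{\Big|\int\varphi X\,\dd s\Big|:\ \varphi\in C_c^\infty(J),\ \|\varphi\|_\infty+\|\varphi'\|_\infty\le1\Big\}.
\]
Let $B_k$ be \eqref{eq:U} with $F$ the indicator of the event
\begin{equation}\label{eq:event}
\|X_+-Y\|_J\le\eta,\qquad\|X_--Y'\|_J\le\eta
\end{equation}
on the $k$th block. We fix $\eta>0$ so small that this event fails near every other pair of constants from $\cY$. Put
\[
\Delta=\Delta_{YY'},\qquad r=n_Yn_{Y'} .
\]

\begin{proposition}\label{prop:radial}
In either sector, suppose $r\ge1$ and let $0<\delta<1/2$. There are $s_0$, $c>0$ and a bounded real function $O$ of $\phi$ such that, for all large $L$ and uniformly in $\beta$,
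\begin{equation}\label{eq:radial}
\frac{\|B_M\cdots B_1\,O\Omega\|^2}{\|U_M\cdots U_1\Omega\|^2}\ge c\,L^{-2\Delta-5\delta}.
\end{equation}
In the odd sector $O$ is odd under $\Pi$.
\end{proposition}

\begin{proof}
\emph{Singular values.} Let $B$ be the operator of one block or of two consecutive blocks, of duration $\tau\in[1,3]$. For $p\ge1$, $\Tr(B^*B)^p$ is given by Lemma~\ref{lem:trace} with $T=2p\tau$. The length elements are repeated reflections of \eqref{eq:profile}, so Proposition~\ref{prop:metric} applies as $s_0\to\infty$. Uniformly in the block, in $L$ and in $\beta$, the trace differs by $o(1)$ from
\[
\begin{cases}
\Xi(T):=\chi(T)\sum_{Y_1,Y_2}n_{Y_1}n_{Y_2}\e^{-T\Delta_{Y_1Y_2}}&\text{for the }U_k,\\[2pt]
\frac12\big(\Xi(T)-\tilde\chi(T)\sum_{Y_1}n_{Y_1}\big)&\text{in the odd sector},\\[2pt]
\chi(T)\,n_Yn_{Y'}\,\e^{-T\Delta_{YY'}}&\text{in the stretched sector}.
\end{cases}
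\]
The last two expressions have the form $r\e^{-T\Delta}$ plus a series with discrete exponents at least $\Delta+\gamma$, for some $\gamma>0$.

Write $\rho_1\ge\rho_2\ge\cdots$ for singular values. The traces are the moments of the measure $\sum_i\rho_i^2\delta_{\rho_i^2}$, whose support is uniformly bounded. Convergence of the moments therefore implies convergence of each singular value. Let $\hat B_k=\e^{\tau_k\Delta}B_k$, where $\tau_k$ is the block length, and let $\kappa=\e^{-\gamma/2}$. Given $\varepsilon>0$, we can choose $s_0$ so that, for all $k$,
\begin{equation}\label{eq:sv}
\|U_k\|,\ \|\hat B_k\|\le1+\varepsilon,\qquad
\rho_{r+1}(\hat B_k)\le\kappa,\qquad
\rho_r(\hat B_k),\ \rho_r(\hat B_{k+1}\hat B_k)\ge1-\varepsilon .
\end{equation}

\emph{Products.} We use the mechanism of the avalanche principle \cite{GoS}. Let $E_k$ be the span of the first $r$ right singular vectors of $\hat B_k$, and let $E_k'=\hat B_kE_k$. Let $E$ be the span of the first $r$ right singular vectors of $\hat B_{k+1}\hat B_k$.

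By \eqref{eq:sv}, $\hat B_k$ preserves norms on $E$ up to a factor $1+O(\varepsilon)$, and so does $\hat B_{k+1}$ on $\hat B_kE$. Since $\kappa<1$, the space $\hat B_kE$ is within angle $O(\sqrt\varepsilon)$ of both $E_k'$ and $E_{k+1}$. All these spaces have dimension $r$. Hence $E_k'$ is within angle $O(\sqrt\varepsilon)$ of $E_{k+1}$.

Suppose that $v$ is within angle $\delta$ of $E_k$. Then $\|\hat B_kv\|\ge(1-\varepsilon)\cos\delta\,\|v\|$, and the angle between $\hat B_kv$ and $E_{k+1}$ is at most
\[
\arctan\Big(\frac{\kappa\tan\delta}{1-\varepsilon}\Big)+O(\sqrt\varepsilon).
\]
Fix $\varepsilon<\delta$ so small that this angle is at most $\delta$ and $(1-\varepsilon)\cos\delta\ge1-\delta$. This also fixes $s_0$. By induction,
\begin{equation}\label{eq:growth}
\|\hat B_M\cdots\hat B_1v\|\ge(1-\delta)^M\|v\|
\end{equation}
for every $v$ within angle $\delta$ of $E_1$.

\emph{The initial vector.} As $L\to\infty$, $\sigma_\pm(s)-s\to0$ uniformly in $\beta$ and in $s\le s_0+1$. Inner products of two vectors $\Omega$ are disk partition functions, and the logarithms of their length elements converge uniformly. Hilbert--Schmidt products of two operators $B_1$ are annulus integrals with the same property. By Lemma~\ref{lem:nelson}, $\Omega$ converges in $\mathcal H$ to the vector $\Omega_\infty>0$ defined by $\sigma_\pm=s$, and $B_1$ converges in norm. The gap in \eqref{eq:sv} then makes $E_1$ converge.

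Choose a unit vector $v$ in the limit of $E_1$. Let $O$ be a symmetric truncation of $v/\Omega_\infty$ with $\|O\Omega_\infty-v\|\le\delta/4$. It is odd when $v$ is odd. For large $L$, \eqref{eq:growth} applies to $O\Omega$, and the ratio in \eqref{eq:radial} is at least
\[
c\,\e^{-2\Delta(s_*-s_0)}\Big(\frac{1-\delta}{1+\delta}\Big)^{2M}\ge c'L^{-2\Delta-5\delta}.\qedhere
\]
\end{proof}

\subsection{Multiplicity one}

Suppose that some $n_Y\ge2$. Apply Proposition~\ref{prop:radial} in the odd sector with $\delta=1/10$. Let $\cO_\theta$ be the observable $O(\phi_{s_0})$ for the marked points $\theta$ and $\theta+\pi$. It is a bounded real function of the field on a crosscut within distance $C/L$ of $\e^{\ii\theta}$.

Since $O$ is odd, reflection in the diameter at angle $\alpha$ sends $\cO_\theta$ to $-\cO_{2\alpha-\theta}$. Define the even function
\[
g(\theta)=-\avg{\cO_0\,\cO_\theta}_L .
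\]
By the Markov property, $g(\pi)$ is the left side of \eqref{eq:radial}. Thus $g(\pi)\ge cL^{-1/2}$.

Apply reflection positivity in the real axis to $\cO_a-\cO_{\pi-a}$. For $C'/L<a<\pi-C'/L$ this gives $2g(2a)-2g(\pi)\ge0$. We can therefore choose $n\ge c'L$ equally spaced angles $\alpha_i$ with $g(\alpha_i-\alpha_j)\ge g(\pi)$ for $i\ne j$. Then
\[
0\le\Big\langle\Big(\sum_{i=1}^n\cO_{\alpha_i}\Big)^2\Big\rangle_L\le n\|O\|_\infty^2-n(n-1)\,g(\pi).
\]
Hence $g(\pi)=O(1/L)$, a contradiction. So every $n_Y=1$. Together with Propositions~\ref{prop:nu} and \ref{prop:int}, this proves Theorem~\ref{thm:main}(a). Part (c) follows from (a) and \eqref{eq:ann}.

\subsection{Minimal separation}

We now use the stretched sector in an energy--entropy argument of the kind introduced by Thouless \cite{Th}. Let $\mathcal A(\theta_1,\theta_2)$ be the event that \eqref{eq:event} holds on every block and on its mirror image under $t\to-t$. These intervals cover $|t|\le s_*-s_0$. The $B_k$ have nonnegative kernels and $|O\Omega|\le\|O\|_\infty\Omega$. Hence \eqref{eq:radial} gives
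\begin{equation}\label{eq:kink}
\avg{\mathbf 1_{\mathcal A(\theta_1,\theta_2)}}_L
=\frac{\|B_M\cdots B_1\Omega\|^2}{\|U_M\cdots U_1\Omega\|^2}\ge c\,L^{-2\Delta-5\delta}.
\end{equation}

Let $\theta_1\in[-2\pi/3,-\pi/3]$ and $\theta_2\in[\pi/3,2\pi/3]$ run over grids of spacing $C_1\e^{s_0}/L$, where $C_1$ is a large absolute constant. We claim that the resulting events are disjoint.

Take two different pairs and suppose that $\varrho=\theta_1'-\theta_1>0$. The case $\theta_2\ne\theta_2'$ is symmetric. The middle third of $[\theta_1,\theta_1']$ lies on the side $+$ for the first pair and on the side $-$ for the second. By \eqref{eq:map}, both strip coordinates satisfy there
\[
\frac c\varrho\le\Big|\frac{\dd t}{\dd\theta}\Big|\le\frac C\varrho,\qquad
\Big|\frac{\dd^2t}{\dd\theta^2}\Big|\le\frac C{\varrho^2},\qquad
|t|\le\log\frac1\varrho+C\le s_*-s_0,
\]
with absolute constants. The middle third thus meets a bounded number of blocks or mirror blocks of each pair. It contains an arc of length $c\varrho$ lying in a single one of each.

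Put a smooth bump $\varphi\,\dd\theta$ of total mass one on this arc. In either strip coordinate its density has $C^1$ norm at most an absolute constant $C_0$. If both events occurred, $\int\varphi X\,\dd\theta$ would be within $C_0\eta$ of both $Y$ and $Y'$. This is impossible if we take $\eta<|Y-Y'|/(2C_0)$ at the outset. The claim follows.

There are at least $cL^2$ of these disjoint events, so \eqref{eq:kink} shows that $L^{2-2\Delta-5\delta}$ is bounded. Letting $L\to\infty$ and then $\delta\to0$ gives $\Delta_{YY'}\ge1$. This proves (b) and completes the proof of Theorem~\ref{thm:main}. \qed

\medskip\noindent
{\bf Closed-string insertions.}
Consider a product of normal-ordered bulk vertex operators at distinct interior points, with real momenta and any numbers of derivatives. Its conditional average given the boundary field is a phase times a polynomial in derivatives of the harmonic extension. This function is continuous on $H^{-1}$, and it is uniformly integrable by Lemma~\ref{lem:dom}. Its integral against $\e^{fL}\mu_L$ therefore tends to the sum over $Y\in\cY$ of the normalized Dirichlet correlators at $Y$.

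\medskip\noindent
{\bf Rotation-invariant profiles.}
If $d\ge2$ and a confining $V$ is rotation invariant, then so is the finite set $\cY$. Hence $\cY=\{0\}$. In particular the confining profiles $\sum_ja_j|X|^{2j}$, suggested in \cite{KMM} as multi-solitons, give exactly one brane when $d\ge2$.

\medskip\noindent
{\bf Generic profiles.}
For confining $V$, the function $h\mapsto-f(V-h\cdot x)$ is convex by H\"older's inequality. A change of $h$ by $h'$ multiplies $Z(L)$ by $\avg{\e^{Lh'\cdot x_0}}_L$. By Theorem~\ref{thm:main}(a), every point of $\cY(V-h\cdot x)$ is therefore a subgradient at $h$. Hence $V-h\cdot x$ gives exactly one brane for almost every $h$.

\section{A double well with more than one brane}\label{sec:two}

Theorem~\ref{thm:two} is the analogue of the Fr\"ohlich--Spencer theorem \cite{FS}. We prove it by a block induction in the spirit of \cite{DGT}, with Lemma~\ref{lem:dom} supplying the energy estimate. Constants are absolute unless indicated.

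Cut the boundary into cells of length $r$, and let $\bar X_i$ be the cell averages. Lemma~\ref{lem:dom} and Chernoff's bound show that a convex set $\mathcal C$, defined in terms of these averages, has probability at most $\exp(-\inf_{\mathcal C}S)$. For any disjoint strings of consecutive cells, Douglas's formula and Jensen's inequality give
\begin{equation}\label{eq:douglas}
S(g)=\frac1{8\pi^2}\iint\frac{|g(\theta)-g(\theta')|^2}{|\e^{\ii\theta}-\e^{\ii\theta'}|^2}\,\dd\theta\,\dd\theta'
\ge\frac1{8\pi^2}\sum_{\rm strings}\ \sum_{i,j}\frac{(\bar g_i-\bar g_j)^2}{(|i-j|+1)^2}.
\end{equation}

Label a cell $+$ if $\bar X_i\ge b$, $-$ if $\bar X_i\le-b$, and $0$ otherwise. A pair of adjacent cells is \emph{bad} unless its labels are $++$ or $--$. We say that $(r,b)$ \emph{has rate} $z$ if any $j$ disjoint pairs are all bad with probability at most $z^j$.

\medskip\noindent
{\bf Induction step.}
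We claim that there are $b_0$ and $K_0$ with the following property. If $b\ge b_0$, $K\ge K_0$ is an integer, $2Kr$ divides $L$, and $(r,b)$ has rate $K^{-4}$, then $(Kr,b-K^{-1/4})$ has rate $(2K)^{-4}$.

A large pair consists of $2K$ small cells. Call a bad large pair of type I if it contains three disjoint bad small pairs, and of type II otherwise. Any $j$ disjoint large pairs are all of type I with probability at most $(2K\cdot K^{-4})^{3j}=(8K^{-9})^j$.

A pair of type II contains at most four bad small pairs. Its labels form at most five runs and include at most eight zeros. There are $O(K^4)$ such patterns, and each defines a convex set. There are two cases.

Suppose that both signs occur at least $K^{1/4}$ times. For each $l\le K^{1/4}/5$, every residue class modulo $l$ then contains both signs. Hence at least $l-8$ pairs $(i,i+l)$ have opposite signs. The contribution to \eqref{eq:douglas} is at least $cb^2\log K$.

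Otherwise one sign, say $-$, occurs fewer than $K^{1/4}$ times. One of the two large cells has average below $b-K^{-1/4}$, and we add this linear condition to the pattern. It forces some small cell to have average at most $b-cK^{1/2}$. That cell is within distance $K^{1/4}+8$ of a $+$ cell, so the contribution to \eqref{eq:douglas} is at least $cK^{1/2}$.

For large $b_0$ and $K_0$ both contributions exceed $14\log K$. Thus $j$ disjoint large pairs are all of type II with probability at most $K^{-9j}$. Among $j$ bad large pairs at least half have the same type. Summing over that subset gives the rate $4(8K^{-9})^{1/2}$, which is at most $(2K)^{-4}$ for large $K_0$.

\medskip\noindent
{\bf Initial scale.}
Take $r=1$ and $L$ even. Let $z_0^L$ be the probability that all labels are $0$. By the chessboard estimate, $j$ given cells are all labelled $0$ with probability at most $z_0^j$. A bad pair contains a zero or has opposite signs. Counting as above shows that $(1,b)$ has rate $C\max(z_0^{1/2},\e^{-cb^2})$. Fix $b\ge b_0+1$ so that $C\e^{-cb^2}\le K_0^{-4}$. It remains to make $z_0$ small.

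Let $\mathcal I$ be the loss for the profile $x^2$. Split $X=X_\le+X_>$ at the mode $n=L$, and use norms and derivatives with respect to boundary length. From \eqref{eq:loss},
\[
\mathcal I=\|X_\le\|_2^2+2L\sum_{n>L}\big(|x_n|^2-\tfrac1n\big)+O(L).
\]
The Poincar\'e inequality on each cell gives $\mathcal I\le2\sum_i\bar X_i^2+\mathcal R$, where
\[
\mathcal R=\|\partial X_\le\|_2^2+2\sum_i\big(\overline{X_>}\big)_i^2+2L\sum_{n>L}\big(|x_n|^2-\tfrac1n\big)+CL .
\]
The first two terms form a positive quadratic form bounded by $CS$, with free expectation $O(L)$. For the third term, $\sum_{n>L}(L/n)^2\le L$. Lemma~\ref{lem:dom}, Cauchy--Schwarz and Fatou's lemma therefore give $\avg{\e^{\kappa\mathcal R}}_L\le\e^{CL}$ for a small absolute $\kappa>0$. Hence
\[
z_0^L\le\e^{\kappa b^2L}\avg{\e^{\kappa\mathcal R}}_L^{1/2}\avg{\e^{-\kappa\mathcal I}}_L^{1/2},
\qquad
\limsup_{L\to\infty}\log z_0\le\kappa b^2+C+\tfrac12\big(f(u)-f(u-\kappa)\big),
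\]
where $f(u)$ is the constant $f$ of $x^4-ux^2$.

The function $f(u)$ is concave. In the Gaussian probe ensemble centered at $y$, the mean loss per unit length of a profile $P$ is $(\e^{c_L\nabla^2}P)(y)$, with $c_L$ bounded as $L\to\infty$. Jensen's inequality relative to that ensemble gives $f(u)\le-u(y^2-C)+C(y)$ for $u\ge0$ and every $y$. Thus $f(u)/u\to-\infty$, and by concavity $f(u)-f(u-\kappa)\to-\infty$. For large $u$ and then all large even $L$, it follows that $(1,b)$ has rate $K_0^{-4}$.

\medskip\noindent
{\bf Conclusion of the proof.}
Put $K_k=2^kK_0$, $r_0=1$ and $r_{k+1}=K_kr_k$. We may assume that $K_0$ was chosen with $\sum_kK_k^{-1/4}\le1$. For $L=2r_k$ with $k$ large, iterate the induction step $k$ times. The whole boundary is then a single pair, so $|x_0|\ge b-1$ with probability at least $1-K_k^{-4}$. Hence $\cY$ contains a nonzero point. Since $V$ is even, $\cY=-\cY$, and $|\cY|\ge2$. \qed

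\section{Conclusions and outlook}

For confining polynomial losses, the infinite-width ensemble generates Dirichlet branes and fixes their tension relative to the parent brane. The infrared partition function counts these branes exactly. They are never close enough for a string stretched between two of them to be tachyonic. In particular, as a deep double well is made shallower, its branes cannot approach one another continuously and merge.

The exclusion arguments use positivity of the ensemble measure. They do not apply to complex profiles, boundary gauge fields or general matrix-valued profiles on several parent branes. The theorem concerns the endpoints reachable from a single brane, and it does not question the existence of coincident branes as conformal boundary conditions.

We have not located $\cY$ in terms of $V$, or determined which $2\pi\sqrt{\alpha'}$-separated sets occur. Nor have we shown that equality in the separation bound is attained, although the Ising result \cite{Bh} suggests that it is at the transition of the double well. All limits were taken with the width sent to infinity first. A quantitative version would say how wide a network must be to resolve the integer $|\cY|$ at a given boundary length.

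\begin{thebibliography}{99}
\bibitem{Pol} J.~Polchinski, \emph{Dirichlet branes and Ramond--Ramond charges}, Phys. Rev. Lett. 75 (1995) 4724.
\bibitem{HMS} J.~Halverson, A.~Maiti and K.~Stoner, \emph{Neural networks and quantum field theory}, arXiv:2008.08601.
\bibitem{DHMSS} M.~Demirtas, J.~Halverson, A.~Maiti, M.~D.~Schwartz and K.~Stoner, \emph{Neural network field theories: non-Gaussianity, actions, and locality}, arXiv:2307.03223.
\bibitem{FH} S.~Frank and J.~Halverson, \emph{String theory from infinite width neural networks}, arXiv:2601.06249.
\bibitem{AA} D.~S.~Ageev and Yu.~A.~Ageeva, \emph{Excited string states and D-branes from infinite width neural networks}, arXiv:2602.10214.
\bibitem{Sen} A.~Sen, \emph{Descent relations among bosonic D-branes}, hep-th/9902105.
\bibitem{HKM} J.~A.~Harvey, D.~Kutasov and E.~J.~Martinec, \emph{On the relevance of tachyons}, hep-th/0003101.
\bibitem{Wit} E.~Witten, \emph{Some computations in background independent off-shell string theory}, Phys. Rev. D 47 (1993) 3405.
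\bibitem{GS} A.~A.~Gerasimov and S.~L.~Shatashvili, \emph{On exact tachyon potential in open string field theory}, hep-th/0009103.
\bibitem{KMM} D.~Kutasov, M.~Mari\~no and G.~Moore, \emph{Some exact results on tachyon condensation in string field theory}, hep-th/0009148.
\bibitem{FSW} P.~Fendley, H.~Saleur and N.~P.~Warner, \emph{Exact solution of a massless scalar field with a relevant boundary interaction}, Nucl. Phys. B 430 (1994) 577.
\bibitem{AL} I.~Affleck and A.~W.~W.~Ludwig, \emph{Universal noninteger ``ground-state degeneracy'' in critical quantum systems}, Phys. Rev. Lett. 67 (1991) 161.
\bibitem{FK} D.~Friedan and A.~Konechny, \emph{Boundary entropy of one-dimensional quantum systems at low temperature}, Phys. Rev. Lett. 93 (2004) 030402.
\bibitem{Frank} S.~Frank, \emph{Constructive neural network field theory: $\phi_2^4$ in finite volume}, arXiv:2610.00453.
\bibitem{Th} D.~J.~Thouless, \emph{Long-range order in one-dimensional Ising systems}, Phys. Rev. 187 (1969) 732.
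\bibitem{SS} B.~Simon and A.~D.~Sokal, \emph{Rigorous entropy-energy arguments}, J. Stat. Phys. 25 (1981) 679.
\bibitem{ACCN} M.~Aizenman, J.~T.~Chayes, L.~Chayes and C.~M.~Newman, \emph{Discontinuity of the magnetization in one-dimensional $1/|x-y|^2$ Ising and Potts models}, J. Stat. Phys. 50 (1988) 1.
\bibitem{Bh} D.~Bhattacharya, \emph{Universal critical jump for inverse-square Ising ferromagnets}, arXiv:2610.36131.
\bibitem{Cardy} J.~L.~Cardy, \emph{Boundary conditions, fusion rules and the Verlinde formula}, Nucl. Phys. B 324 (1989) 581.
\bibitem{Simon} B.~Simon, \emph{The $P(\phi)_2$ Euclidean (Quantum) Field Theory}, Princeton University Press (1974).
\bibitem{BP} N.~Berestycki and E.~Powell, \emph{Gaussian free field and Liouville quantum gravity}, arXiv:2404.16642.
\bibitem{FILS} J.~Fr\"ohlich, R.~Israel, E.~H.~Lieb and B.~Simon, \emph{Phase transitions and reflection positivity. I}, Commun. Math. Phys. 62 (1978) 1.
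\bibitem{NS} S.~Nag and D.~Sullivan, \emph{Teichm\"uller theory and the universal period mapping via quantum calculus and the $H^{1/2}$ space on the circle}, Osaka J. Math. 32 (1995) 1.
\bibitem{Shale} D.~Shale, \emph{Linear symmetries of free boson fields}, Trans. Amer. Math. Soc. 103 (1962) 149.
\bibitem{GoS} M.~Goldstein and W.~Schlag, \emph{H\"older continuity of the integrated density of states for quasi-periodic Schr\"odinger equations and averages of shifts of subharmonic functions}, Ann. of Math. 154 (2001) 155.
\bibitem{FS} J.~Fr\"ohlich and T.~Spencer, \emph{The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy}, Commun. Math. Phys. 84 (1982) 87.
\bibitem{DGT} H.~Duminil-Copin, C.~Garban and V.~Tassion, \emph{Long-range models in 1D revisited}, arXiv:2011.04642.
\end{thebibliography}

\end{document}
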